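# Protected Hierarchical Networks: A Constant Approximation Ratio for Any Number of Edge-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

We study undirected networks in which every terminal sends its demand to a single root along each of $k$ edge-disjoint paths, with the same $k$ for all terminals. The cost of an edge is its length times a concave nondecreasing function of its load, common to all edges. We give a randomized algorithm, running in expected polynomial time, that finds one routing within an absolute constant factor of the optimum for all such functions simultaneously. The constant depends neither on $k$ nor on the number of cable types, and it also bounds the integrality gap of the cut formulation. The main tool is a new packing inequality for systems of disjoint paths. The same inequality yields a network of length $O(\varepsilon^{-2})$ times the minimum in which every terminal has $k$ edge-disjoint paths to the root of total length at most $1+\varepsilon$ times the least possible. For node-disjoint paths, we obtain a simultaneous ratio of $O(k^6\log k)$ with probability at least $1/2$.

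**Keywords:** Hierarchical network; survivability; buy-at-bulk; edge connectivity; approximation algorithm; integrality gap

## 1. INTRODUCTION

Telecommunications networks are built in levels because capacity is cheaper in bulk. Traffic leaves the terminals on small cables and is gathered onto larger ones on its way to the core. A terminal survives link failures only if its routes remain disjoint across all of these levels.

Fouilhoux, Karasan, Mahjoub, Özkök, and Yaman [8] study a rooted two-level network with a 2-edge connected backbone and unprotected access links. They close with two directions: protecting the access networks, and paying for the capacity that the demands require. This article treats both together, for any number of levels and any number $k$ of disjoint paths. The resulting problem is *single-sink buy-at-bulk network design with protection*. As in the test instances of [8], though not in their general model, all link costs derive from one length function and concentrators have no opening cost.

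The case $k=1$ is well understood. Guha et al. [10] give a constant approximation ratio, Talwar [17] bounds the integrality gap, and Gupta et al. [12] introduce a simple sampling method. Goel and Post [9] construct one tree that is within a constant factor of optimal for every concave cost.

Much less is known with protection. Antonakopoulos et al. [1] obtain a constant ratio for $k=2$ and one cable type. For node-disjoint paths and $n$ terminals, Chekuri and Korula [3] obtain $(\log n)^{O(b)}$ for $k=2$ and $b$ cable types, and $2^{O(\sqrt{\log n})}$ for fixed $k$. Gupta et al. [11] give a polylogarithmic ratio for two edge-disjoint paths, allowing many sinks. In their account of these problems, Chekuri and Jain [2] list a polylogarithmic ratio for $k\ge3$ as open. To our knowledge, no constant ratio for general concave costs has been published even for $k=2$.

We show that, with a single sink and edge-disjoint paths, the ratio is bounded by an absolute constant for all $k$ (Theorem 3). The guarantee holds against the linear relaxation, and one routing achieves it for all concave costs. We also extend the light approximate shortest-path trees of Khuller et al. [14] to $k$ edge-disjoint paths, with bounds independent of $k$ (Theorem 4). For node-disjoint paths, we obtain a ratio polynomial in $k$ (Theorem 5). Under standard complexity assumptions, a polynomial dependence is unavoidable there, even when each edge has only a fixed cost [5].

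Our choice of levels follows Goel and Post [9], and our use of sampling follows [3, 12]. Two ingredients are new. The first is a packing inequality that remains valid when each terminal accepts only some of the others as endpoints of its paths. The second is a way of passing between levels that never moves demand to a concentrator. At each level we sample the original terminals again, together with their current routes, so that losses do not multiply across levels.

Section 2 gives the model. Section 3 proves the packing inequalities, and Section 4 describes two sampling operations. The algorithms are presented in Section 5, and Section 6 concludes. The node-disjoint case is proved in the appendix.

## 2. NOTATION AND MATHEMATICAL MODEL

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, with rational lengths $c_e\ge0$ and a root $r$. Each terminal $t$ in a nonempty set $T\subseteq V\setminus\{r\}$ has a positive integer demand $w_t$, and $W=\sum_t w_t$. We write $\delta(S)$ for the set of edges with exactly one end in $S$. We also write $c(J)=\sum_{e\in J}c_e$, $A-t=A\setminus\{t\}$, and $x^+=\max\{x,0\}$.

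Let $t\in T$ and $A\subseteq T$. If $t\notin A$, a *fan from $t$ to $A$* is the edge set of $k$ edge-disjoint paths from $t$ to $A\cup\{r\}$. The paths may share their ends. If $t\in A$, the fan is the empty set.

For $J\subseteq E$, let $d_J(t,A)$ be the least length of such a fan contained in $J$, or $\infty$ if there is none. This is a minimum cost flow value, and it does not increase when $J$ or $A$ grows. We say that $J$ *protects* $A$ if $d_J(t,\emptyset)<\infty$ for all $t\in A$. We assume that $E$ protects $T$.

A *routing* $P$ consists of a fan $P_t$ from $t$ to $\emptyset$ for each $t\in T$. The load of an edge $e$ is $\ell_e=\sum_{t:\,e\in P_t}w_t$. A function $f$ on $[0,\infty)$ is *admissible* if it is concave and nondecreasing and $f(0)=0$. We seek to minimize
$$\operatorname{cost}_f(P)=\sum_{e\in E}c_e f(\ell_e).$$

Suppose that cable type $i$ has fixed cost $\sigma_i\ge0$ and cost $\tau_i\ge0$ per unit of load, both per unit of length. Then $f(\ell)=\min_i(\sigma_i+\tau_i\ell)$ for $\ell>0$, and the problem can be formulated as follows:
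$$\min\ \sum_{e}c_e\sum_i\Big(\sigma_ix_{ei}+\tau_i\sum_t w_ty^t_{ei}\Big)\tag{1}$$
$$\text{s.t. }\sum_{e\in\delta(S)}\sum_i y^t_{ei}\ge k\qquad\forall S\subseteq V\setminus\{r\},\ t\in S\cap T,\tag{2}$$
$$\sum_i y^t_{ei}\le1\qquad\forall e,\ t,\tag{3}$$
$$0\le y^t_{ei}\le x_{ei}\qquad\forall e,\ i,\ t,\tag{4}$$
$$x,\ y\ \text{ integer}.\tag{5}$$

We write $\operatorname{cost}_M$ for the cost under $f(\ell)=\min\{\ell,M\}$. For $v\in\mathbb R^T_+$, let
$$h_M(v)=\min_{x\ge0}\Big\{Mx+\sum_t w_t(v^t-x)^+\Big\}.$$
Let $z(M)$ be the minimum of $\sum_e c_eh_M(u_e)$ over all $u\in[0,1]^{T\times E}$ such that $\sum_{e\in\delta(S)}u^t_e\ge k$ whenever $t\in S\subseteq V\setminus\{r\}$. This is a linear program that can be solved in polynomial time, and its value is nondecreasing in $M$.

**Lemma 1.** *Suppose that $\operatorname{cost}_M(P)\le Cz(M)$ for $M=1,\dots,W$. Then $\operatorname{cost}_f(P)$ is at most $C$ times the optimum for every admissible $f$. If $f$ is given by cable types, it is also at most $C$ times the value of the relaxation (1)–(4).*

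**Proof.** By concavity and monotonicity, there are $\alpha_M\ge0$ such that $f(\ell)=\sum_{M=1}^W\alpha_M\min\{\ell,M\}$ for $\ell=0,\dots,W$. Thus $\operatorname{cost}_f(P)\le C\sum_M\alpha_Mz(M)$. It remains to show that $\sum_M\alpha_Mz(M)$ is a lower bound in both cases.

The function $h=\sum_M\alpha_Mh_M$ is subadditive and positively homogeneous. Taking $x\in\{0,1\}$ in each $h_M$ shows that $h(\chi_U)\le f(\sum_{t\in U}w_t)$, where $\chi_U$ is the incidence vector of $U\subseteq T$. Hence every routing costs at least $\sum_M\alpha_Mz(M)$.

Now let $(x,y)$ satisfy (2)–(4). Decomposing the vector $y_{ei}\in\mathbb R^T_+$ into its level sets gives $h(y_{ei})\le\sigma_ix_{ei}+\tau_i\sum_tw_ty^t_{ei}$. The vectors $u_e=\sum_iy_{ei}$ are feasible for every $z(M)$, and $h(u_e)\le\sum_ih(y_{ei})$. So (1) is at least $\sum_M\alpha_Mz(M)$. ■

## 3. ANALYSIS OF FANS

### 3.1. Composition and Packing

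A fan may share edges with the fans that continue it. The first lemma shows that it suffices to pay for the longest continuation. A maximum over the empty set is taken to be zero.

**Lemma 2.** *For $J\subseteq E$, $t\in T$, and $A,A'\subseteq T$,*
$$d_J(t,A')\le d_J(t,A)+\max_{s\in A}d_J(s,A').$$

**Proof.** For $\pi\in\mathbb R^V_+$, let $Z(\pi)=\sum_{uv\in J}(|\pi(u)-\pi(v)|-c_{uv})^+$. Minimum cost flow duality gives, for $s\in T$ and $U\subseteq T$,
$$d_J(s,U)=\sup\{k\pi(s)-Z(\pi):\ \pi\ge0,\ \pi=0\text{ on }U\cup\{r\}\}.\tag{6}$$
This includes the case where both sides are infinite.

Let $\pi\ge0$ vanish on $A'\cup\{r\}$, and let $\theta$ be its maximum on $A\cup\{r\}$. Put $\pi'=\min\{\pi,\theta\}$ and $\pi''=(\pi-\theta)^+$. Across any edge, the absolute differences of $\pi'$ and $\pi''$ add up to that of $\pi$. Since $(p+q-c)^+\ge(p-c)^++(q-c)^+$ for $p,q,c\ge0$, we have $Z(\pi)\ge Z(\pi')+Z(\pi'')$. Hence
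$$k\pi(t)-Z(\pi)\le\big[k\pi''(t)-Z(\pi'')\big]+\big[k\theta-Z(\pi')\big].$$

The function $\pi''$ vanishes on $A\cup\{r\}$, so the first bracket is at most $d_J(t,A)$ by (6). The function $\pi'$ vanishes on $A'\cup\{r\}$ and equals $\theta$ at some node of $A\cup\{r\}$. So the second bracket is at most $\max_{s\in A}d_J(s,A')$. Taking the supremum over $\pi$ completes the proof. ■

The next inequality is known; see [4, 7] for versions with stronger disjointness requirements. It follows from the theorem of Lovász [15] and Cherkassky [6], which we use in the following form. Let $U$ be a set of nodes in a graph whose degrees are all even. Then there are edge-disjoint paths, each joining two distinct nodes of $U$, such that the number of paths ending at each $t\in U$ equals the size of a minimum cut between $t$ and $U-t$.

**Lemma 3.** *For $J\subseteq E$ and $A\subseteq T$, the finite values among $d_J(t,A-t)$, $t\in A$, sum to at most $2c(J)$.*

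**Proof.** Double every edge of $J$ and apply the theorem with $U=A\cup\{r\}$. If $d_J(t,A-t)$ is finite, then at least $2k$ paths end at $t$. Sending half a unit on $2k$ of them gives a flow of value $k$ that respects unit capacities in $J$. By flow integrality, $d_J(t,A-t)$ is at most half their total length. Each path has two ends, and all the paths together have length at most $2c(J)$. ■

### 3.2. Radius Inequalities

In view of Lemma 2, a terminal should avoid endpoints whose own routes are long. However, Lemma 3 does not survive arbitrary restrictions on the endpoints. Let $k=2$, and let $J$ be a cycle $r,t_1,\dots,t_n,r$ with unit lengths. If $t_i$ accepts only $t_1,\dots,t_{i-1}$ and the root, its fan has length $n-i+2$. These lengths sum to about $n^2/2$, whereas $c(J)=n+1$.

We show that a linear bound does hold for one particular type of restriction. The first step is to observe that removing an endpoint harms at most one terminal, whatever the value of $k$.

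**Lemma 4.** *Let $X\subseteq L\subseteq T$ and $Y\subseteq T\setminus L$. Suppose that $d_J(t,(L\cup Y)-t)<\infty$ for all $t\in X$. Then $d_J(t,L-t)=\infty$ for at most $|Y|$ terminals $t\in X$.*

**Proof.** Write $\partial(S)=|J\cap\delta(S)|$. Let $t\in X$ have $d_J(t,L-t)=\infty$. By Menger's theorem, there is a node set $S_t$ with $S_t\cap(L\cup\{r\})=\{t\}$ and $\partial(S_t)<k$. Choose $S_t$ inclusionwise minimal. It meets $Y$, since $J$ contains a fan from $t$ to $(L\cup Y)-t$.

Suppose that two such sets $S_t$ and $S_u$ intersect. Then $S_t\setminus S_u$ is a proper subset of $S_t$ containing $t$, and likewise for $u$. Minimality and the posimodularity of the cut function give
$$2k\le\partial(S_t\setminus S_u)+\partial(S_u\setminus S_t)\le\partial(S_t)+\partial(S_u)<2k,$$
a contradiction. So the sets are disjoint, and there are at most $|Y|$ of them. ■

**Theorem 1.** *Let $J$ protect $A$, and let $1<\lambda\le2$. Give each $t\in A$ a radius $\rho_t>0$, so that the ratio of any two radii is an integer power of $\lambda$. If*
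$$d_J\big(t,\{s\in A-t:\rho_s\le\rho_t\}\big)\ge\rho_t\qquad\forall t\in A,\tag{7}$$
*then*
$$\sum_{t\in A}\rho_t\le\frac{24}{\lambda-1}\,c(J).$$

**Proof.** Consider the distinct radii $\rho$ in decreasing order. Let $L_\rho=\{s\in A:\rho_s\le\rho\}$, and let $Y_\rho$ be the set of terminals of larger radius that have already been marked. Mark a terminal $t$ of radius $\rho$ if
$$d_J(t,(L_\rho\cup Y_\rho)-t)\ge\rho/4.$$

Let $Y$ be the final set of marked terminals. If $t\in Y$ has radius $\rho$, then $Y\subseteq L_\rho\cup Y_\rho$, so $d_J(t,Y-t)\ge\rho/4$. These distances are finite because $J$ protects $Y$. Lemma 3 gives
$$\sum_{t\in Y}\rho_t\le8c(J).\tag{8}$$

Now let $X_\rho$ be the set of unmarked terminals of radius $\rho$. Each $t\in X_\rho$ has a fan in $J$ to $(L_\rho\cup Y_\rho)-t$ of length less than $\rho/4$. Let $J'$ be the union of these fans, so that $c(J')\le|X_\rho|\rho/4$.

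By Lemma 4 applied to $J'$, at least $|X_\rho|-|Y_\rho|$ terminals $t\in X_\rho$ have $d_{J'}(t,L_\rho-t)<\infty$. Each of these distances is at least $\rho$, by (7) and $J'\subseteq J$. Applying Lemma 3 to $J'$ and $L_\rho$ yields
$$(|X_\rho|-|Y_\rho|)\rho\le2c(J')\le|X_\rho|\rho/2.$$
Thus $|X_\rho|\le2|Y_\rho|$, and
$$\sum_\rho\rho|X_\rho|\le2\sum_{t\in Y}\ \sum_{\rho<\rho_t}\rho\le\frac2{\lambda-1}\sum_{t\in Y}\rho_t.$$
Together with (8), this bounds the sum of all radii by $8\frac{\lambda+1}{\lambda-1}c(J)\le\frac{24}{\lambda-1}c(J)$. ■

### 3.3. Price Inequalities

We now charge each fan for its length and for its most expensive endpoint. Set $\gamma=96$.

**Corollary 1.** *Let $J$ protect $A$, and give each $s\in A$ a price $p_s\ge0$. For $t\in A$, let*
$$g(t)=\min_{\theta\ge0}\Big\{\theta+d_J\big(t,\{s\in A-t:p_s\le\theta\}\big)\Big\}.$$
*Then $\sum_{t\in A}g(t)\le\gamma c(J)+4\sum_{t\in A}p_t$.*

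**Proof.** All the values $g(t)$ are finite. Let $A'=\{t\in A:g(t)>4p_t\}$. For $t\in A'$, let $\rho_t$ be the integer power of two with $g(t)/4<\rho_t\le g(t)/2$. Then $p_t<\rho_t$.

Every $s\in A'$ with $\rho_s\le\rho_t$ therefore has price at most $\rho_t$. Taking $\theta=\rho_t$ in the definition of $g(t)$ gives
$$d_J\big(t,\{s\in A'-t:\rho_s\le\rho_t\}\big)\ge g(t)-\rho_t\ge\rho_t.$$
Theorem 1 with $\lambda=2$ shows that $\sum_{t\in A'}g(t)\le4\sum_{t\in A'}\rho_t\le96c(J)$. The other terminals contribute at most $4\sum_tp_t$. ■

## 4. SAMPLING OPERATIONS

A *sample at rate $q>0$* is a random set $R$ containing each terminal $t$ independently with probability $\min\{1,qw_t\}$. Call $t$ *light* if $qw_t<1$. All other terminals belong to $R$ with certainty. If $\varphi_t\ge0$ depends only on $R-t$, then independence gives
$$\mathbb E\sum_{t\text{ light}}w_t\varphi_t\le\frac1q\,\mathbb E\sum_{t\in R}\varphi_t.\tag{9}$$

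A *two-level design* $\mathcal D$ consists of a set $A\subseteq T$, a backbone $B\subseteq E$ that protects $A$, and a fan $Q_t$ from each $t\in T$ to $A$. Its access cost and backbone length are
$$a(\mathcal D)=\sum_tw_tc(Q_t),\qquad b(\mathcal D)=c(B).$$

The first operation is the usual construction of such a design [3, 12]. We use Jain's algorithm [13], which finds in polynomial time a set $B$ protecting $A$ with $c(B)\le2\sum_ec_ex_e$ for every $x\in[0,1]^E$ that satisfies $x(\delta(S))\ge k$ on all sets $S\subseteq V\setminus\{r\}$ meeting $A$.

**Lemma 5.** *Let $A$ be a sample at rate $1/M$, let $B$ be given by Jain's algorithm, and let $Q_t$ be a shortest fan from $t$ to $A$. This design satisfies $\mathbb E[a(\mathcal D)+Mb(\mathcal D)]\le6z(M)$.*

**Proof.** Let $u$ attain $z(M)$. The vector $x_e=\max_{t\in A}u^t_e$ satisfies the cut inequalities for $A$. For every $\xi\ge0$ we have $x_e\le\xi+\sum_{t\in A}(u^t_e-\xi)^+$, so $\mathbb E\,x_e\le h_M(u_e)/M$. Hence $M\,\mathbb E\,c(B)\le2z(M)$.

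Only light terminals contribute to $a(\mathcal D)$. Apply (9) with $\varphi_t=d_E(t,A-t)\ge c(Q_t)$. By Lemma 3, $\sum_{t\in A}\varphi_t\le\sum_{t\in A}d_B(t,A-t)\le2c(B)$. Thus $\mathbb E\,a(\mathcal D)\le2M\,\mathbb E\,c(B)\le4z(M)$. ■

The second operation, *promotion*, takes the terminals from one level to the next. Its input is a rate $q$, a set $B$ that protects $A$, and two fans for each terminal $t$: a current fan $F_t$ to $A$ and a target fan $Q_t$ to another set $A'$. We draw a sample $R$ at rate $q$ and form the shared network
$$N=B\cup\bigcup_{s\in R}(F_s\cup Q_s).$$
Each terminal $t$ then takes a shortest fan $F'_t$ to $A'$ inside $F_t\cup N$.

**Lemma 6.** *The fans $F'_t$ always exist. With $\Lambda=\sum_tw_tc(F_t)$ and $\Gamma=\sum_tw_tc(Q_t)$, we have*
$$\mathbb E\,c(N)\le c(B)+q(\Lambda+\Gamma),\tag{10}$$
$$\mathbb E\sum_tw_tc(F'_t)\le\gamma\Big(\frac{c(B)}q+\Lambda\Big)+5\Gamma.\tag{11}$$

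**Proof.** Inequality (10) follows from the sampling probabilities. If $t$ is not light, then $Q_t\subseteq N$. So $F'_t$ exists for these terminals, and together they contribute at most $\Gamma$ to (11).

For $U\subseteq T$, let $J(U)=B\cup\bigcup_{s\in U}F_s$. By Lemma 2, $J(U)$ protects $U$. Let $\varphi_t$ be the value $g(t)$ of Corollary 1 for the terminal set $R\cup\{t\}$, the edge set $J(R\cup\{t\})$, and the prices $p_s=c(Q_s)$. It depends only on $R-t$.

Let $\theta$ attain the minimum defining $\varphi_t$. The set $F_t\cup N$ contains $J(R\cup\{t\})$. It therefore contains a fan of length $\varphi_t-\theta$ from $t$ to $\{s\in R-t:c(Q_s)\le\theta\}$. It also contains $Q_s$ for every such $s$. By Lemma 2, $F'_t$ exists and $c(F'_t)\le\varphi_t$.

For the terminals $t\in R$, all the values $\varphi_t$ refer to the same sets $R$ and $J(R)$. Corollary 1 gives
$$\mathbb E\sum_{t\in R}\varphi_t\le\gamma\,\mathbb E\,c(J(R))+4\,\mathbb E\sum_{s\in R}c(Q_s)\le\gamma(c(B)+q\Lambda)+4q\Gamma.$$
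Now (9) bounds the contribution of the light terminals, and (11) follows. ■

## 5. APPROXIMATION ALGORITHMS

### 5.1. Merging Two-Level Designs

Consider a finite family of two-level designs, containing one with $a=0$ and one with $b=0$. We select levels from it in the manner of [9].

Round each positive access cost up to an integer power of $6\gamma$, and each positive backbone length up to an integer power of $2$. Keep one design for each coordinatewise minimal rounded pair. List these pairs as $(a_0,b_0),\dots,(a_m,b_m)$ in order of increasing first coordinate, and denote the corresponding designs by $(A_j,B_j,(Q^j_t))$. Then
$$a_0=0,\qquad b_m=0,\qquad a_{j+1}\ge6\gamma a_j,\qquad b_{j+1}\le b_j/2,\tag{12}$$
and $a_{j+1},b_j>0$ for $j<m$. Moreover, every design $\mathcal D$ of the family has an index $j$ with
$$a_j\le6\gamma\,a(\mathcal D),\qquad b_j\le2\,b(\mathcal D).\tag{13}$$

**Algorithm 1. Merging**

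1. Set $F^0_t=Q^0_t$ for all $t\in T$.
2. For $j=0,\dots,m-1$, apply promotion with backbone $B_j$, current fans $F^j_t$, target fans $Q^{j+1}_t$, and rate $q=\gamma b_j/a_{j+1}$. Call the results $N_j$ and $F^{j+1}_t$. Repeat this promotion with fresh samples until
$$c(N_j)\le9\gamma b_j\qquad\text{and}\qquad\sum_tw_tc(F^{j+1}_t)\le36a_{j+1}.\tag{14}$$
3. Set $N_m=B_m$. For each $t$, return a fan $P_t$ from $t$ to $\emptyset$ inside $F^m_t\cup N_m$.

**Theorem 2.** *Algorithm 1 runs in expected polynomial time. For every design $\mathcal D$ of the family and every $M\ge1$, its output satisfies*
$$\operatorname{cost}_M(P)\le216\gamma\,\big(a(\mathcal D)+Mb(\mathcal D)\big).$$

**Proof.** Let $\Lambda_j=\sum_tw_tc(F^j_t)$. We have $\Lambda_0=0$, so by (14) iteration $j$ starts with $\Lambda_j\le36a_j$. By (12), this gives $\Lambda_j\le6a_{j+1}/\gamma\le a_{j+1}$. For each trial in iteration $j$, Lemma 6 now yields
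$$\mathbb E\,c(N_j)\le b_j+2qa_{j+1}\le3\gamma b_j,$$
$$\mathbb E\,\Lambda_{j+1}\le a_{j+1}+6a_{j+1}+5a_{j+1}=12a_{j+1}.$$
By Markov's inequality, a trial satisfies (14) with probability at least $1/3$. Each trial requires $|T|$ minimum cost flow computations. The fans in Step 3 exist by Lemma 2.

Given $\mathcal D$, choose $j$ as in (13), and let $N=N_j\cup\dots\cup N_m$. By (12) and (14), $c(N)\le18\gamma b_j$. Since $F^{i+1}_t\subseteq F^i_t\cup N_i$ for all $i<m$, we have $P_t\subseteq F^j_t\cup N$. Bound $\min\{\ell_e,M\}$ by $M$ on $N$ and by $\ell_e$ elsewhere. This gives
$$\operatorname{cost}_M(P)\le\Lambda_j+Mc(N)\le36a_j+18\gamma Mb_j.$$
The claim follows from (13). ■

### 5.2. Edge-Disjoint Routing

We can now prove the main result.

**Theorem 3.** *Let $C=5\cdot10^5$. There is a randomized algorithm that, given $G,c,r,T,w$, and $k$, finds in expected polynomial time a routing $P$ such that*
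$$\operatorname{cost}_f(P)\le C\min_{P'}\operatorname{cost}_f(P')\qquad\text{for every admissible }f.$$
*For every finite list of cable types, the cost of $P$ is also at most $C$ times the value of (1)–(4). In particular, the integrality gap of (1)–(5) is at most $C$.*

**Proof.** For each $M'\in\{1,2,4,\dots\}$ with $M'\le W$, compute $z(M')$. Repeat the construction of Lemma 5 until it gives a design with $a+M'b\le12z(M')$. Each trial succeeds with probability at least $1/2$.

For $M'=1$, every terminal is sampled, so $a=0$. Add a design with $A=B=\emptyset$, which has $b=0$. Apply Algorithm 1 to these at most $\log_2W+2$ designs.

Let $1\le M\le W$, and let $\mathcal D$ be the design built for the largest $M'\le M$. Then
$$a(\mathcal D)+Mb(\mathcal D)\le24z(M')\le24z(M).$$
By Theorem 2, $\operatorname{cost}_M(P)\le216\cdot96\cdot24\,z(M)\le Cz(M)$. Lemma 1 gives both cost bounds. Installing the cheapest cable type for the load of each used edge turns $P$ into a solution of (1)–(5) of the same cost. ■

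The simultaneous guarantee fails if terminals may require different numbers of paths. Take terminals $t_1,\dots,t_n$ of unit demand, and let $t_{n+1}=r$. Join $t_i$ to $t_{i+1}$ by $i$ edges of length $0$ and one edge $e_i$ of length $1$. Add an edge $e_0=t_1r$ of length $\sqrt n$, where $n$ is a square.

If $t_i$ requires $i+1$ paths, it must use $e_i$ or $e_0$, and either one suffices together with the edges of length $0$. The optimum is thus at most $\sqrt n$ for $f(\ell)=\min\{\ell,1\}$, and at most $n$ for $f(\ell)=\ell$. In any routing, at least half of the terminals use their own $e_i$, or at least half use $e_0$. So the routing loses a factor of at least $\sqrt n/2$ for one of these two functions.

### 5.3. Short Routes for Every Terminal

Theorem 1 also gives a guarantee for each terminal separately. For $k=1$, this is the result of Khuller et al. [14], who obtain a better dependence on $\varepsilon$.

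**Theorem 4.** *Let $J$ protect $T$, and let $0<\varepsilon\le1$ be fixed. One can find in expected polynomial time a set $N\supseteq J$ such that*
$$c(N)\le\Big(1+\frac{96}{\varepsilon^2}\Big)c(J)\qquad\text{and}\qquad d_N(t,\emptyset)\le(1+11\varepsilon)\,d_E(t,\emptyset)\quad\forall t\in T.$$

**Proof.** Let $R_0$ be the set of terminals with $d_E(t,\emptyset)>0$. For $t\in R_0$, let $\rho_t$ be $d_E(t,\emptyset)$ rounded up to an integer power of $1+\varepsilon$. Write $\rho(U)=\sum_{t\in U}\rho_t$. We construct sets $R_0\supseteq R_1\supseteq\cdots$, stopping at the first index $m$ with $\rho(R_m)\le96c(J)/\varepsilon^2$.

For $i<m$, set
$$\eta_i=\frac{96c(J)}{\varepsilon\rho(R_i)}<\varepsilon.$$
Let $S$ contain each terminal of $R_i$ independently with probability $1/2$. Let $I$ be the set of $t\in R_i$ such that
$$d_J\big(t,\{s\in S-t:\rho_s\le\rho_t\}\big)\ge\eta_i\rho_t.$$

The set $I\cap S$ satisfies (7) with radii $\eta_i\rho_t$. Theorem 1 with $\lambda=1+\varepsilon$ gives $\rho(I\cap S)\le\rho(R_i)/4$. The event $t\in I$ is independent of the event $t\in S$, so $\mathbb E\,\rho(I\setminus S)=\mathbb E\,\rho(I\cap S)$. Hence $\mathbb E\,\rho(S\cup I)\le\frac34\rho(R_i)$.

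Resample until $\rho(S\cup I)\le\frac45\rho(R_i)$, and put $R_{i+1}=S\cup I$. Each trial succeeds with probability at least $1/16$. Since $\rho(R_0)\le2|T|c(J)$, there are $O(\log(|T|+1))$ rounds. Consecutive values $\eta_i$ grow by a factor of at least $5/4$, so $\sum_{i<m}\eta_i\le5\varepsilon$.

Let $N$ consist of $J$ and a shortest fan to $\emptyset$ for each terminal in $R_m\cup(T\setminus R_0)$. The bound on $c(N)$ follows from the stopping rule. We claim that
$$d_N(t,\emptyset)\le(1+\eta_i+\dots+\eta_{m-1})\rho_t\qquad\forall t\in R_i.$$
This is clear for $i=m$. A terminal $t\in R_i\setminus R_{i+1}$ has a fan in $J$ of length less than $\eta_i\rho_t$ to the terminals of $R_{i+1}$ with radius at most $\rho_t$. So the claim follows from Lemma 2 by downward induction. Finally, $(1+5\varepsilon)(1+\varepsilon)\le1+11\varepsilon$. ■

Taking $J$ from Jain's algorithm gives a network of length $O(\varepsilon^{-2})$ times that of a shortest network protecting $T$.

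### 5.4. Node-Disjoint Routing

**Theorem 5.** *Suppose that the $k$ paths of each terminal must be internally node-disjoint, and that such paths exist. There is an algorithm that finds a routing of this type in expected polynomial time. With probability at least $1/2$, its cost is $O(k^6\log k)$ times the node-disjoint optimum for all admissible $f$ simultaneously.*

**Proof.** See the appendix. ■

## 6. CONCLUSIONS

We have shown that a single-sink network with concave capacity costs can be protected against $k-1$ link failures, on all of its levels, within an absolute constant factor of the optimal cost. The routing can be chosen before the cable prices are known. We have not tried to optimize the constant, which is too large to serve as a practical estimate.

Our results do not cover concentrator opening costs, or access and backbone costs that come from unrelated length functions. Both are allowed in the model of [8]. The example in Section 5.2 rules out a simultaneous constant when terminals require different numbers of paths, but it leaves open a constant ratio for each given cost function.

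## APPENDIX

### Proof of Theorem 5

By subdividing edges, we may assume that $G$ is simple. In this appendix, the $k$ paths of a fan from $t$ may share no nodes other than $t$ and $r$, and they meet $r$ only at their ends. In particular, their ends other than $r$ are distinct. Distances, protection, and designs are understood accordingly.

We use two published results.

- There is $\beta=O(k)$, with $\beta\ge1$, such that in any graph $\sum_{t\in A}d_J(t,A-t)\le\beta c(J)$ whenever $J$ protects $A$. This is due to Chuzhoy and Khanna [7]; see also [4].
- A shortest edge set protecting $A$ can be approximated within $O(k\log k)$ in polynomial time. This is due to Nutov [16].

*Composition.* Lemma 2 is replaced by
$$d_J(t,A')\le d_J(t,A)+k\max_{s\in A}d_J(s,A').\tag{15}$$
We may assume that $t\notin A\cup A'$ and that the right side is finite. Take the union of a shortest fan from $t$ to $A$ and shortest fans to $A'$ from its at most $k$ ends in $A$.

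Delete fewer than $k$ edges or nodes, sparing $t$ and $r$. Some path of the first fan survives. If its end $s$ is not in $A'\cup\{r\}$, then some path of the fan from $s$ also survives. By Menger's theorem, the union contains a fan from $t$ to $A'$, which proves (15).

*Radius inequality.* We show that, for $\lambda=2$, the hypotheses of Theorem 1 imply
$$\sum_{t\in A}\rho_t\le\mu c(J),\qquad\text{where }\mu=2\beta^2\big(1+2\beta(2k+1)\big)=O(k^4).\tag{16}$$
Run the same marking procedure with threshold $\rho/(2\beta)$ in place of $\rho/4$. By the Chuzhoy–Khanna inequality, the marked terminals have total radius at most $2\beta^2c(J)$.

Fix $\rho$. Each $t\in X_\rho$ has a fan $F_t\subseteq J$ to $(L_\rho\cup Y_\rho)-t$ of length less than $\rho/(2\beta)$. Form an auxiliary graph on $X_\rho$ by joining $t$ to the ends of $F_t$ that lie in $X_\rho$. Every subgraph has average degree at most $2k$, so this graph is $(2k+1)$-colorable. It therefore has a stable set $X'$ with $|X'|\ge|X_\rho|/(2k+1)$.

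Let $J'$ be the union of the fans $F_t$, $t\in X'$, together with a new two-edge path from each of their ends $s\ne r$ to $r$. Give this path length $\rho$ if $s\in Y_\rho$, and length $0$ otherwise. In the second case, $s\in L_\rho\setminus X'$. The graph $J'$ protects $X'$.

Every fan in $J'$ from $t\in X'$ to $X'-t$ has length at least $\rho$. This is clear if it uses a new path of length $\rho$. Otherwise, removing the new paths leaves a fan in $J$ from $t$ to $L_\rho-t$, and (7) applies. The Chuzhoy–Khanna inequality in $J'$ now gives
$$\rho|X'|\le\beta c(J')\le\tfrac12\rho|X'|+\beta\rho|Y_\rho|.$$
Hence $|X_\rho|\le2\beta(2k+1)|Y_\rho|$. Summing over $\rho$ as in Theorem 1 proves (16).

*Promotion and merging.* Redefine $\gamma=4\mu$, so that $\gamma\ge6k$. With (16) in place of Theorem 1, the proof of Corollary 1 is unchanged. In Lemma 6, use the prices $p_s=k\,c(Q_s)$ and apply (15). Then (10) still holds, and (11) holds with $5k\Gamma$ in place of $5\Gamma$.

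Run Algorithm 1 with $36k$ in place of $36$ in (14). At iteration $j$, we have $\Lambda_j\le36ka_j\le6ka_{j+1}/\gamma\le a_{j+1}$. Consequently,
$$\mathbb E\,c(N_j)\le3\gamma b_j,\qquad\mathbb E\,\Lambda_{j+1}\le(1+6k+5k)a_{j+1}\le12ka_{j+1}.$$
Each trial again succeeds with probability at least $1/3$. The last paragraph of the proof of Theorem 2 gives
$$\operatorname{cost}_M(P)\le216k\gamma\,\big(a(\mathcal D)+Mb(\mathcal D)\big).\tag{17}$$

*Initial designs.* Let $P^*$ minimize $\operatorname{cost}_M$, with value $\mathrm{OPT}_M$, and let $A$ be a sample at rate $1/M$. The set $B^*=\bigcup_{t\in A}P^*_t$ protects $A$, and $\mathbb E\,c(B^*)\le\mathrm{OPT}_M/M$.

Nutov's algorithm gives a backbone of length $O(k\log k)\,c(B^*)$. By (9) and the Chuzhoy–Khanna inequality, shortest fans to $A$ have expected access cost at most $\beta M\,\mathbb E\,c(B^*)$. Thus $\mathbb E[a+Mb]=O(k\log k)\,\mathrm{OPT}_M$.

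For each $M\in\{1,2,4,\dots\}$ with $M\le W$, keep the best of $\lceil\log_2W\rceil+1$ independent trials. It exceeds twice the expectation with probability at most $1/(2W)$. So with probability at least $1/2$, all the retained designs satisfy $a+Mb=O(k\log k)\,\mathrm{OPT}_M$.

Add a design with $A=B=\emptyset$ and merge. Rounding $M$ down to a power of two as in Theorem 3, we obtain from (17) that $\operatorname{cost}_M(P)=O(k^6\log k)\,\mathrm{OPT}_M$ for all $M=1,\dots,W$. With the coefficients $\alpha_M$ from Lemma 1, every node-disjoint routing has $f$-cost at least $\sum_M\alpha_M\mathrm{OPT}_M$. The theorem follows. ■
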